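\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\sig}{\operatorname{sig}}
\newcommand{\cW}{\mathcal{W}}

\title{On Learning an Almost-Tree in a Few Rounds of Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An almost-tree is a rooted directed tree with one extra edge. If it has $n$ vertices, height $h$ and bounded degree, a fully adaptive learner needs $\Theta(nh)$ path queries to reconstruct it. We ask how many are needed when the queries must be submitted in $r$ batches. We determine the answer, up to polylogarithmic factors, for every fixed $r\ge3$, every fixed degree bound and every $h\ge 2\log_2 n$. For odd $r$ it is $nh+n(nh)^{2/(r+1)}$. For even $r$ it is $nh+n\min\{(nh)^{2/r},n^{2/(r-1)}\}$, with exactly one exception: for six rounds and out-degree at least three, it is $nh+n(nh)^{1/3}$.

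\keywords{Graph learning \and Path queries \and Almost-trees \and Round complexity.}
\end{abstract}

\section{Introduction}

In \textbf{query learning of graphs}, a query often stands for an experiment, such as a test of whether one organism descends from another. Experiments are slow, but many can run at once. It therefore matters both how many queries a learner makes and how often it must stop to wait for the answers.

We study this issue for \textbf{path queries}, which report whether a hidden directed graph has a path from one given vertex to another. A learner with \textbf{$r$ rounds} submits $r$ batches of queries, and may choose each batch using the answers to the earlier ones.

Wang and Honorio~\cite{WH} learned bounded-degree rooted trees with $O(n\log^2n)$ path queries. Afshar, Goodrich, Matias and Osegueda~\cite{AGMO} improved this to $O(n\log n)$ queries in $O(\log n)$ rounds. Janardhanan and Reyzin~\cite{JR}, motivated by hybridization, considered almost-trees. Their algorithm learns a spanning tree, then detects the extra edge, and then locates it, with $O(n\log^3n+nh)$ queries in all. They also showed that deterministic algorithms need $\Omega(nh)$. The best result we know of is due to Afshar and Goodrich~\cite{AG}: $O(n\log n+nh)$ queries in $O(\log n)$ rounds, with a matching randomized lower bound on the number of queries. Tight bounds for each fixed number of rounds are known for sorting~\cite{AA,AAV} and for deterministic learning of partitions~\cite{BMS}. For almost-trees, we know of no earlier subquadratic algorithm with constantly many rounds.

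In this work we ask how much adaptivity the extra edge requires. Let $q_r(n,d,h)$ be the randomized $r$-round query complexity of learning almost-trees with $n$ vertices, out-degree at most $d$ and height at most $h$. Put $t=\lceil r/2\rceil$ and
\[
K^*=\begin{cases}
(nh)^{1/t}&\text{if $r$ is odd, or if $r=6$ and $d\ge3$,}\\[2pt]
\min\{(nh)^{1/t},\,n^{2/(r-1)}\}&\text{otherwise.}
\end{cases}
\]
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for all fixed $r\ge3$ and $d\ge2$ and all $2\log_2n\le h\le n$,
\[
q_r(n,d,h)=\tilde\Theta(nh+nK^*).
\]
For example, when $h=n^{2/5}$ the exponent of $n$ is as follows.
\[
\begin{array}{c|ccccc}
r&3&4&5&6&\ge7\\\hline
d=2&\ 17/10\ &\ 5/3\ &\ 22/15\ &7/5&\ 7/5\\
d\ge3&17/10&5/3&22/15&\ 22/15\ &\ 7/5
\end{array}
\]
In the adaptive setting, the extra edge adds $nh$ to the cost of a spanning tree. With few rounds, the total can be polynomially larger than the sum of these two costs (Remark~\ref{rem:tree}). On the other hand, when $h=n^{\Omega(1)}$ the optimal $O(nh)$ queries can be made in constantly many rounds (Corollary~\ref{cor:const}).

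We build on several earlier ideas. Splitting vertices are sought among the ancestors of random vertices, as in~\cite{AGMO,JR}, and our samples are $\varepsilon$-nets in the sense of~\cite{HW}. From~\cite{JR} we take the idea of detecting the extra edge at the roots of side branches, and also the caterpillar that ends in a complete tree. Our lower bound hides many such caterpillars in one graph and applies a standard relabeling argument once per round.

\section{Preliminaries}

Let $G=(V,E)$ be a directed acyclic graph with $|V|=n$.

\begin{definition}[path query, ancestors, descendants]
We write $u\preceq v$ if $G$ has a directed path, possibly of length zero, from $u$ to $v$. We then say that $u$ is above $v$ and that $v$ is below $u$. We write $u\prec v$ if also $u\ne v$. The query $(u,v)$ returns $1$ if $u\preceq v$ and $0$ otherwise. Let $A(v)=\{u:u\preceq v\}$ and $D(u)=\{v:u\preceq v\}$.
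\end{definition}

\begin{definition}[almost-tree, height]
An almost-tree is a rooted directed tree together with at most one more edge. As in~\cite{JR}, it must have no cycle and no transitive edge, so that path queries determine it. Its height is the length of its longest directed path. The vertex with two parents, if there is one, is denoted by $w$.
\end{definition}

\begin{definition}[query complexity]
We let $q_r(n,d,h)$ be the least $q$ such that some randomized $r$-round algorithm making at most $q$ queries outputs $G$ with probability at least $2/3$, for every almost-tree $G$ with $n$ vertices, out-degree at most $d$ and height at most $h$.
\end{definition}

Throughout, $r\ge3$ and $d\ge2$ are constants, $n$ is large, and $2\log_2n\le h\le n$. The notations $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ and $\lesssim$ hide factors $(\log n)^{O(1)}$.

\begin{lemma}\label{lem:basic}
In an almost-tree, at most two directed paths join any two vertices, so $A(v)$ is covered by two directed paths. If $x$ and $u$ are incomparable and have a common descendant, then $D(x)\cap D(u)=D(w)$.
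\end{lemma}
\begin{proof}
A path traced backwards has a choice only at $w$. For the second claim, take any highest common descendant of $x$ and $u$. Paths from $x$ and from $u$ enter it through different parents, so it is $w$. \qed
\end{proof}

\section{Learnability results}

We first develop a way to divide an almost-tree into small parts. We then prove the lower bound and the matching upper bound.

\subsection{Cutting an almost-tree into pieces}\label{subsec:pieces}

In our algorithms we assume that the root is known. This can be arranged by adding a dummy vertex above the true root.

\begin{definition}[piece, decomposition]
A piece is a set $W$ of at least two vertices that has a root, which is above all of $W$, and is convex: if $u\preceq x\preceq v$ and $u,v\in W$, then $x\in W$. A sink of $W$ is a member with no proper descendant in $W$. A member that is neither the root nor a sink is interior.

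A decomposition is a family of pieces with distinct roots, such that:
\begin{itemize}
\item every vertex except the root of $G$ is a non-root member of exactly one piece, called its home;
\item every exit of a piece, meaning a member that is the root of another piece, is a sink of that piece.
\end{itemize}
\end{definition}

A piece induces an almost-tree whose reachability relation agrees with that of $G$. We write $D_W(u)=D(u)\cap W$. The sizes of the pieces in a decomposition sum to at most $2n$. A vertex $u$ is a non-sink member of at most one piece. We call that piece $W(u)$, and put $W(u)=\emptyset$ if there is none.

We use two operations, each of which takes one round.

\paragraph{Cutting.} To cut $W$ at a set $X\subseteq W$ of \emph{pivots}, add the root of $W$ to $X$ and query $X\times W$. List $X$ in an order compatible with $\preceq$, by a fixed rule. For each non-root $v\in W$, let $\pi(v)$ be the last pivot with $\pi(v)\prec v$. Replace $W$ by those sets $\{x\}\cup\pi^{-1}(x)$ that have at least two elements.

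These sets are pieces, because $x\prec u\preceq v$ and $\pi(v)=x$ imply $\pi(u)=x$. By the definition of $\pi$, no pivot is interior to a new piece. The additional roots were non-sinks of $W$, and so were not exits. It follows that cutting turns a decomposition into a decomposition, and can only shrink each $W(u)$.

\paragraph{Probing.} To probe $W$ at \emph{resolution} $s\ge1$, put each of its vertices into a sample $S$ independently with probability $\min\{1,6\ln n/s\}$, and query $W\times S$. The \emph{signature} of $u\in W$ is $\sig(u)=D_W(u)\cap S$. For each nonempty signature, choose one vertex having it as its \emph{representative}.

A fixed set of more than $s$ vertices avoids $S$ with probability at most $n^{-6}$. We may therefore assume that, in every probe,
\begin{equation}\label{eq:net}
\text{each set $D_W(a)$ or $D_W(a)\setminus D_W(b)$ that avoids $S$ has size at most $s$.}
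\end{equation}
This assumption and the similar ones made later fail with total probability $O(n^{-4})$. They are used only to count queries. Since a round has at most $n^2$ distinct queries, failures contribute $o(1)$ to the expected cost. Both \eqref{eq:net} and the next lemma remain valid if further vertices are added to $S$.

\begin{lemma}\label{lem:split}
A probe of $W$ at resolution $s$ has at most $4|S|$ representatives. Every piece $W'\subseteq W$ with no representative in its interior has $O(s)$ vertices.
\end{lemma}
\begin{proof}
We work in the almost-tree induced by $W$, and ignore all references to $w$ if it is a tree. Deleting one edge into $w$ leaves a tree. The signatures computed in that tree form a laminar family, which has at most $2|S|$ members if $S\neq\emptyset$. Each true signature is such a member, or its union with $\sig(w)$. This proves the first claim.

Lemma~\ref{lem:basic} gives the following implication:
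\begin{equation}\label{eq:sig}
\text{if }\sig(x)\supsetneq\sig(u)\text{ and }\sig(u)\notin\{\emptyset,\sig(w)\},\text{ then }x\prec u.
\end{equation}
Let $y$ be the root of $W'$. By \eqref{eq:net} we may assume $\sig(y)\neq\emptyset$. Consider a signature that occurs in $W'$ and is not $\emptyset$, $\sig(y)$ or $\sig(w)$. Let $u$ be a highest vertex of $W'$ having it. Then $u$ has a unique parent $u'$, which lies in $W'$ and has a strictly larger signature. By \eqref{eq:sig}, every vertex with signature $\sig(u')$ is a proper ancestor of $u$, and so is above $u'$. Thus $u'$ is determined by its signature.

Let $x$ represent $\sig(u')$. If $\sig(u')\notin\{\sig(y),\sig(w)\}$, then \eqref{eq:sig} gives $y\prec x\prec u$, so $x$ is interior to $W'$, a contradiction. Hence there are at most two possibilities for $u'$, and at most $2d+2$ nonempty signatures occur in $W'$.

The vertices of $W'$ with a given nonempty signature are above a common sample, so they split into two chains. Assign each $v\in W'$ to a lowest vertex of $A(v)\cap W'$ with nonempty signature. Consider one chain, with ends $a\preceq b$. A vertex assigned to a member other than $b$ lies in $D_W(a)\setminus D_W(b)$, which avoids $S$. A vertex assigned to $b$ either equals $b$ or lies below a child of $b$ with empty signature. By \eqref{eq:net}, each chain receives at most $(d+1)s+1$ vertices. \qed
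\end{proof}

We will also need to know how a path passes through a decomposition.

\begin{lemma}\label{lem:runs}
Let $R$ be a directed path. For each piece $W$ of a decomposition, the vertices $u\in R$ with $W(u)=W$ form a subpath, called a run. All vertices of a run except possibly the first are interior to $W$. With at most two exceptions, every run begins at the root of its piece.
\end{lemma}
\begin{proof}
The first two claims follow from convexity. Suppose that a run begins at a vertex $u$ that is neither the first vertex of $R$ nor the root of $W$. Then $u$ has a parent in $W$, while its predecessor on $R$ is outside $W$. Hence $u=w$. \qed
\end{proof}

\subsection{Learning in $r$ rounds}

\subsection*{Lower bound}

\begin{theorem}\label{thm:lower}
$q_r(n,d,h)=\tilde\Omega(nh+nK^*)$.
\end{theorem}

Fix a randomized $r$-round algorithm that makes at most $q$ queries. Let $H$ be a rooted tree on a set $P$ of \emph{positions}, and run the algorithm on the copy of $H$ given by a uniformly random labeling $\lambda:P\to V$. A pair of positions $(x,y)$ is \emph{asked} if $(\lambda x,\lambda y)$ is queried.

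Let $f(x,y)$ be the probability that $(x,y)$ is ever asked. Extend $f$ additively to sets of pairs, and put $g(Y)=f(P\times Y)$. Then $g(P)\le q$, and $f$ is invariant under automorphisms of $H$. Let $\varphi_j(F)$ be the probability that some pair in $F$ is asked in the first $j$ rounds, so that $\varphi_0=0$. For a permutation $\tau$ of $P$, let $\Delta(\tau)$ be the set of pairs $(x,y)$ for which exactly one of $x\preceq y$ and $\tau x\preceq\tau y$ holds.

\begin{lemma}\label{lem:swap}
For every set of pairs $F$, permutation $\tau$ and $j\ge1$,
\[\varphi_j(F)\le f(\tau F)+\varphi_{j-1}(\Delta(\tau)).\]
\end{lemma}
\begin{proof}
Run the algorithm with the same coins under $\lambda$ and under $\lambda\tau^{-1}$. If the first run asks no pair of $\Delta(\tau)$ in its first $j-1$ rounds, then the two runs make the same queries in their first $j$ rounds. In that case, if the first run asks a pair of $F$ by round $j$, the second asks a pair of $\tau F$. The labeling $\lambda\tau^{-1}$ is also uniform. \qed
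\end{proof}

To iterate this inequality, we need a further permutation that sends $\Delta(\tau)$ to pairs that are rarely asked. We get one by exchanging some positions with random leaves.

\begin{lemma}\label{lem:step}
Let $C$ consist of all descendants of one position, or of several siblings. Let $M\subseteq U\subseteq C$, and let $\tau$ fix every position outside $M$. Let $Z$ be a set of at least $\max\{2,|U|\}$ leaves, none in $U$ and none below a member of $M$, with $g(Z)\le\kappa|Z|$. Put $\gamma(y)=\kappa$ for $y\in U$, and $\gamma(y)=g(\{y\})$ otherwise. Then some permutation $\tau'$, which exchanges $U$ with a subset of $Z$ and fixes everything else, satisfies
\[f(\tau'\Delta(\tau))\le 4(T_1+T_2+T_3)/|Z|,\]
where
\begin{gather*}
T_1=\sum_{x\in M}\sum_{y\succ x}\gamma(y),\qquad
T_2=\kappa\sum_{y\in M}|A(y)\cap C|,\\
T_3=\sum_{y\in M}f\big(((A(y)\cap C)\setminus U)\times Z\big).
\end{gather*}
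\end{lemma}
\begin{proof}
Exchange the members of $U$ with uniformly random distinct members of $Z$. A pair of distinct members of $U$ goes to a pair whose expected $f$-value is at most $g(Z)/(|Z|(|Z|-1))\le2\kappa/|Z|$. A position outside $C$ is related in the same way to all of $C$, so $\Delta(\tau)\subseteq C\times C$. Take $(x,y)\in\Delta(\tau)$.
\begin{enumerate}
\item Suppose $y\notin M$. Then $x\in M$, and $y$ is a proper descendant of $x$ or $\tau x$. In particular $y\notin Z$. The expected $f$-value of the image is at most $2\gamma(y)/|Z|$.
\item Suppose $y\in M$ and $x\in U$. The expected value is at most $2\kappa/|Z|$, and one of $(x,y)$ and $(\tau x,\tau y)$ is counted in $T_2$.
\item Suppose $y\in M$ and $x\notin U$. Then $x$ is a proper ancestor of $y$ or $\tau y$. It is not a leaf, so $\tau'$ fixes it. The expected value is $f(\{x\}\times Z)/|Z|$.
\end{enumerate}
In case $i$, each comparable pair counted in $T_i$ is charged at most twice. So the bound holds in expectation, and hence for some $\tau'$. \qed
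\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{The construction.} Let $N$ be the largest power of two with $8N\le n$. Let $\ell\le h/2$ and $\sigma\ge2$ be powers of two, and put $K=\ell\sigma$. A \emph{gadget} has a directed path of $\ell$ positions, its \emph{spine}. Each spine position has as a child the root of a \emph{leg}, a complete binary tree with $\sigma$ leaves. The last spine position also has as a child the root of a complete binary tree with $m$ leaves, called \emph{toes}. To form $H$, take a complete binary tree with $N/m$ leaves and replace each leaf by a gadget. We use two versions.
\begin{itemize}
\item In the \emph{binary host}, $m=K$.
\item In the \emph{ternary host}, $m=K^2$, and each spine position has a third child. This child is the root of a \emph{decoy}, a complete binary tree with $K\sigma$ leaves.
\end{itemize}
Both hosts have $N$ toes and at most $5N$ positions. Every position has $O(\log n)$ ancestors outside the spines. Adding an edge from a leaf of a leg to a toe of the same gadget gives an almost-tree of height at most $\log_2N+\ell+1$. To reach exactly $n$ vertices, add a new root whose other branch is a balanced binary tree. The height remains at most $h$. We reveal this padding to the learner and ignore it from now on.

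\smallskip\noindent\emph{The last two rounds.} Put $k=q/N$. By symmetry, $g$ is at most $k$ on each toe and at most $km$ on each gadget. Fix a toe $w$. Averaging over the spine of its gadget gives a leg $\Lambda$, with sibling decoy $\Lambda'$ (empty in the binary host), such that
\begin{equation}\label{eq:leg}
f(\Lambda\times\{w\})\le2k/\ell,\qquad g(\Lambda\cup\Lambda')\le2km/\ell.
\end{equation}
Averaging again gives sibling leaves $p,p'$ of $\Lambda$ with $f(\{p,p'\}\times\{w\})\le4k/K$. Put $U_0=(A(p)\cup A(p'))\cap\Lambda$ and $F=U_0\times\{w\}$.

The answers for the almost-trees $H+(p,w)$ and $H+(p',w)$ differ from those for $H$ only on $F$. They differ from each other only on $(p,w)$ and $(p',w)$. Suppose that the run on $H$ avoids $F$ for $r-1$ rounds and never asks these two pairs. Then the runs on the two almost-trees have the same output. But with probability at least $1/3$ both outputs are correct. Hence
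\begin{equation}\label{eq:start}
1/3\le4k/K+\varphi_{r-1}(F).
\end{equation}
By \eqref{eq:leg} this implies $k=\Omega(\ell)$. Taking the binary host with $\sigma=2$ and $\ell=\Theta(h)$, where $\ell\le N/2$, recovers the known bound $q=\Omega(nh)$.

Now map $U_0$ into $\Lambda$ by a uniformly random injection, and extend this map to a permutation $\tau_0$ of the set $M_0$ formed by $U_0$ and its image. By \eqref{eq:leg}, some choice has $f(\tau_0F)\lesssim k/K$. Also $|M_0|\lesssim1$. We will find $\tau_1,\dots,\tau_{r-2}$ with
\begin{equation}\label{eq:goal}
f(\tau_{j+1}\Delta(\tau_j))\lesssim k/K\qquad(0\le j\le r-3).
\end{equation}
Applying Lemma~\ref{lem:swap} to \eqref{eq:start} a total of $r-1$ times then gives $1\lesssim k/K$, that is, $q=\tilde\Omega(nK)$.

\smallskip\noindent\emph{The parameters.} There are three cases.
\begin{itemize}
\item[(a)] If $r$ is odd, use the binary host and put $\beta=1/(t-1)$.
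\item[(b)] If $r$ is even and (c) does not apply, use the binary host and put $\beta=1/(2t-1)$.
\item[(c)] If $r=6$ and $d\ge3$, use the ternary host and put $\beta=1/(t-1)=1/2$.
\end{itemize}
Let $\ell$ be the largest power of two that is at most $\min\{h/2,\varepsilon n^\beta\}$. Let $K$ be the largest power of two with $2^rK^t\le N\ell$, and put $\sigma=K/\ell$. Then
\begin{equation}\label{eq:fit}
2^rK^{t-1}\sigma\le N.
\end{equation}
For a small enough constant $\varepsilon$, we have $\sigma\ge2$ in all cases and $\sigma\ge\ell$ in case (b). Moreover, $K=\Theta((n\ell)^{1/t})$. In case (b) this is $\Theta(K^*)$. In cases (a) and (c) it is $\Theta(K^*)$ unless $h>n^{1/(t-1)}$, and then $h\ge K^*$. So it remains only to prove \eqref{eq:goal}.

When $\tau_j$ is obtained from Lemma~\ref{lem:step}, we write $U_j$ and $Z_j$ for the sets used, and $M_j$ for the $2|U_j|$ positions moved. We will always have $|U_j|\lesssim\sigma$ and $|Z_j|\ge K\sigma/2$. Since $K=n^{\Omega(1)}$, the set $Z_j$ is large enough.

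\smallskip\noindent\emph{Cases (a) and (b).} For $1\le j\le r-2$, put
\[
c_j=\begin{cases}2^jK^{j/2+1}&\text{in case (a) when $j$ is even,}\\2^jK^{\lceil j/2\rceil}\sigma&\text{otherwise.}\end{cases}
\]
These numbers at least double at each step, with $c_1\ge2m$ and, by \eqref{eq:fit}, $c_{r-2}\le N$. Let $C_j$ be the full subtree of $H$ that contains $\Lambda$ and has $c_j$ toes. Put $C_{-1}=C_0=\Lambda$ and $c_{-1}=c_0=\sigma$. By symmetry and \eqref{eq:leg}, $|C_j|=O(c_j)$ and $g(C_j)=O(kc_j)$ for all $j$.

Let $Z_{j+1}$ be the set of toes in the half of $C_{j+1}$ that does not contain $C_j$. Let $U_{j+1}$ consist of $M_j$ and its non-spine ancestors in $C_j$. In case (b), for $j=1$ only, include the spine ancestors too. Obtain $\tau_{j+1}$ from Lemma~\ref{lem:step} with $C=C_j$, $M=M_j$ and $\kappa=k$. Then $|M_j|\lesssim1$, except that $|M_j|\lesssim\ell$ in case (b) for $j\ge2$. We bound the three sums.
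\begin{itemize}
\item The non-leaves of $M_j$ lie in $C_{j-1}$. Those outside the spines contribute $\lesssim kc_{j-1}$ to $T_1$ in total, because each position is below $O(\log n)$ of them. Each spine position contributes $O(kK)$, and $M_0$ and $M_1$ contain none.
\item We have $T_2\lesssim k$ for $j=0$, and $T_2\lesssim k\ell|M_j|$ in general.
\item Each set $(A(y)\cap C_j)\setminus U_{j+1}$ lies in one spine. The half of $C_{j+1}$ containing $C_j$ has $|Z_{j+1}|/K$ gadgets. These are permuted transitively by automorphisms that fix $Z_{j+1}$ pointwise. Since $g(Z_{j+1})\le k|Z_{j+1}|$, it follows that $T_3\le kK|M_j|$. Also, $T_3=0$ for $j=0$, and for $j=1$ in case (b).
\end{itemize}
Thus $T_1+T_2+T_3\lesssim kb_j$, where $b_0=\sigma$, where $b_1=K$ in case (a) and $b_1=\sigma$ in case (b), and where $b_j=c_{j-1}$ for $j\ge2$. In case (b) we have used $\ell\le\sigma$ and $K\ell\le c_1$. In every case $c_{j+1}\ge Kb_j$, which proves \eqref{eq:goal}.

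\smallskip\noindent\emph{Case (c).} Let $Z_1$ and $Z_2$ be the leaf sets of the two halves of $\Lambda'$, and let $Z_3$ be the set of all toes. Obtain $\tau_1,\tau_2,\tau_3$ from Lemma~\ref{lem:step} with $C=\Lambda\cup\Lambda'$ and $\kappa=4k$, as \eqref{eq:leg} allows. Take $U_1=\Lambda$, and for $j=1,2$ let $U_{j+1}$ be the set of all ancestors of $M_j$ in $C$. Each $U_j$ contains $\Lambda$ and has size $\lesssim\sigma$. So in all three steps $T_3=0$ and $T_2\lesssim k\sigma$.

For $j=0,1$, the non-leaves of $M_j$ lie in $\Lambda\subseteq U_{j+1}$. Hence $T_1\lesssim k\sigma$, while $|Z_{j+1}|=K\sigma/2$. For $j=2$, we have $T_1\lesssim g(\Lambda')+k\sigma\lesssim kK\sigma$, while $|Z_3|=N\ge K^2\sigma$ by \eqref{eq:fit}. This proves \eqref{eq:goal} for $j\le2$.

Finally, $|\Delta(\tau_3)|$ is at most twice the number of comparable pairs with an end in $M_3$. That number is $\lesssim K\sigma+\sigma\ell\lesssim K\sigma$. For a uniformly random permutation $\tau_4$ of $P$, the expectation of $f(\tau_4\Delta(\tau_3))$ is therefore $\lesssim K\sigma q/N^2\le k/K$. This proves \eqref{eq:goal} for $j=3$. \qed
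\end{proof}

\subsection*{Upper bound}

\begin{theorem}\label{thm:upper}
There is a randomized polynomial-time algorithm that uses $r$ rounds, always reconstructs the hidden almost-tree, and makes $O((nh+nK^*)\log n)$ queries in expectation.
\end{theorem}

By Markov's inequality, the same bound holds for $q_r(n,d,h)$.

Algorithm~\ref{alg:main} refines a decomposition for $r-3$ rounds. There is no time to complete a spanning tree before looking for the extra edge, so the roots of the side branches are not yet known. Algorithm~\ref{alg:finish} tests representatives in their place, and then queries directly the vertices that those tests leave uncovered.

\begin{algorithm}
\caption{Reconstruct, with parameter $K\ge1$}\label{alg:main}
\begin{algorithmic}[1]
\State $\cW_0\gets\{V\}$
\For{$j=1,\dots,r-3$}\Comment{each iteration is one round}
\State Probe every $W\in\cW_{j-1}$ at resolution $1+|W|/K$.
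\State At the same time, cut every $W\in\cW_{j-1}$ at its pivots, giving $\cW_j$.
\EndFor
\State \Return \textsc{Finish}$(\cW_{r-3})$
\end{algorithmic}
\end{algorithm}

In round $j\ge2$, the pivots of $W$ are those of its members that were chosen in round $j-1$ as representatives of the piece from which $W$ came. In round 1 only the root is a pivot. For even $r$ we will add further pivots. Write $W_j(u)$ for $W(u)$ in $\cW_j$. A piece of $\cW_j$ is probed in round $j+1$, and its representatives are pivots in round $j+2$. So Lemma~\ref{lem:split} gives, with or without further pivots,
\begin{equation}\label{eq:shrink}
|W_{j+2}(u)|=O(1+|W_j(u)|/K).
\end{equation}
Apart from further pivots, each round costs $O(nK\log n)$ queries in expectation.

\begin{remark}\label{rem:tree}
Running the loop for $2t-2$ rounds with $K=n^{1/t}$, and then querying all pairs inside each piece, yields a spanning tree with $\tilde O(n^{1+1/t})$ queries. By Theorem~\ref{thm:lower}, the one remaining edge costs polynomially more than $n^{1+1/t}+nh$ whenever $h=n^\alpha$ with $0<\alpha<2/(r-1)$.
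\end{remark}

To describe \textsc{Finish}, fix a decomposition and a vertex $v$ other than the root. Let $W^0$ be the home of $v$. For $i\ge1$, let $z_i$ be the root of $W^{i-1}$ and let $W^i$ be the home of $z_i$, stopping at the piece that contains the root of $G$. The pairs $(W^i,z_i)$ with $i\ge1$ form the \emph{route} of $v$. Each $z_i$ is an exit of $W^i$ and a proper ancestor of $v$.

Suppose that $W$ has been probed with all its exits in the sample. For an exit $z$, the \emph{guards} of $(W,z)$ are the representatives whose signatures are inclusion-maximal among the signatures not containing $z$. Unless stated otherwise, the resolution used below is $s_W=1+|W|/K$.

\begin{algorithm}
\caption{Finish}\label{alg:finish}
\begin{algorithmic}[1]
\State \textbf{Round $r-2$.} Probe each piece $W$ at resolution $s_W$, adding its exits to the sample.
\State \textbf{Round $r-1$.} Cut each piece at its representatives. Also query $(x,v)$ for every vertex $v$ and every guard $x$ of a pair on the route of $v$. \emph{Flag} $v$ if one of its guard queries returns $1$.
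\State Let $Y(v)$ be the union of the following sets:
\Statex \quad (i) the new pieces cut from $W^0$ whose roots are proper ancestors of $v$;
\Statex \quad (ii) for each $(W,z)$ on the route, the vertices of $W$ below no guard of $(W,z)$.
\State \textbf{Round $r$.} Query $Y(v)\times\{v\}$ for every $v$. If there are flagged vertices, choose one, $v_0$, and query $V\times\{v_0\}$.
\end{algorithmic}
\end{algorithm}

Homes, routes and the pieces $W(u)$ refer here to the decomposition before the last cut. The sets $Y(v)$ can be computed from the answers to that cut.

\begin{lemma}\label{lem:correct}
The answers obtained by \textsc{Finish} always determine $G$.
\end{lemma}
\begin{proof}
\emph{Every flagged vertex lies in $D(w)$.} A guard $x$ of $(W,z)$ is not above $z$. It is not below $z$ either, since $z$ is a sink of $W$. If $x$ flags $v$, then $v$ is below both, and Lemma~\ref{lem:basic} applies.

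\emph{If $v$ is not flagged, then $Y(v)$ contains every $u\prec v$.} If $u\in W^0$, then $u$ lies in a new piece of type (i). If $u\in W^i$ with $i\ge1$, then $u$ is below no guard of $(W^i,z_i)$, since such a guard would flag $v$.

Suppose that $u$ lies in none of these pieces. Follow the route of $u$ until it first reaches some $W^i$. It does so at an exit $z'\prec u$ that is the root of none of $W^0,W^1,\dots$. We cannot have $i=0$, since $z'\prec v$ and exits are sinks. So $i\ge1$ and $z'\ne z_i$. The signature $\{z'\}$ does not contain $z_i$, so $z'$ is below a guard of $(W^i,z_i)$. That guard flags $v$, a contradiction.

\emph{Decoding.} Each $Y(v)$ contains the home of $v$ after the last cut. Hence we know reachability inside each new piece. Pieces are convex and $G$ has no transitive edge, so we know the edges inside each new piece. These give every non-root vertex a parent. If some vertex gets two parents, we have all of $G$.

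Otherwise the edges form a spanning tree $T$, and $G$ is $T$ or $T+(p,w)$ for some $p$. Write $A_T(v)$ for the set of ancestors of $v$ in $T$. If the extra edge exists, then $p$ and $w$ are incomparable in $T$. So $A(v)\ne A_T(v)$ exactly when $v\in D(w)$, and then $p$ is the lowest vertex of $A(v)\setminus A_T(v)$.

We know $A(v)$ for every unflagged $v$, and the flagged vertices lie in $D(w)$. So we know whether the edge exists and, if it does, we know $D(w)$ and hence $w$. We also know $A(v)$ for at least one $v\in D(w)$, which gives $p$. \qed
\end{proof}

\begin{lemma}\label{lem:cost}
Let $q_0$ be the total cost of the earlier cuts. In expectation, \textsc{Finish} makes
\[
O\Big(q_0+nh+\sum_W|W|^2\log n/s_W\Big)+\sum_v|Y(v)|
\]
queries. For each $v$, the set $Y(v)$ is covered by $A(v)$ together with sets $J(u)$, one for each $u\in A(v)$ with $W(u)\neq\emptyset$, such that
\[J(u)\subseteq D_{W(u)}(u)\qquad\text{and}\qquad|J(u)|=O(s_{W(u)}).\]
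\end{lemma}
\begin{proof}
Probing and cutting $W$ cost $O(|W|(|S|+1))$. Each exit of $W$ was once a pivot in a piece containing $W$, so the exits contribute $O(q_0)$ in total.

Fix $(W,z)$ on the route of $v$. Call $c\in W$ a \emph{side child} of $u\in A(z)\cap W$ if $c$ is a child of $u$ that is not above $z$. Every vertex of $W\setminus A(z)$ is below a side child. By maximality, each guard therefore has the signature of a side child. So there are at most $d|A(z)\cap W|$ guards. Summing over the route gives $O(|A(v)|)=O(h)$ guard queries for $v$.

For $u\in A(z)\cap W$ with $u\neq z$, let $J(u)$ consist of the vertices of $W$ that are below a side child of $u$ but below no guard. The signature of a side child $c$ is either empty or contained in that of a guard $x$. Thus $D_W(c)$ or $D_W(c)\setminus D_W(x)$ avoids the sample, and \eqref{eq:net} gives $|J(u)|\le ds_W$.

For a new piece of type (i) with root $u$, let $J(u)$ be that piece. Lemma~\ref{lem:split} bounds its size. All other sets $J(u)$ are empty. \qed
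\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Correctness is Lemma~\ref{lem:correct}, and every step takes polynomial time. It remains to count queries.

\smallskip\noindent\emph{Odd $r$.} Take $K=(nh)^{1/t}$. Since $r-3=2(t-2)$, the bound \eqref{eq:shrink} gives $s_W=O(1+n/K^{t-1})$ in \textsc{Finish}. By Lemma~\ref{lem:cost}, $|Y(v)|=O(h+hn/K^{t-1})=O(h+K)$. The expected total is
\begin{equation}\label{eq:odd}
O\big(nh+n(nh)^{1/t}\log n\big).
\end{equation}
For even $r$, the same bound follows by leaving one round unused. This also settles the case $r=6$, $d\ge3$.

\smallskip\noindent\emph{Even $r$.} In the remaining cases we take $K=\max\{h,n^{2/(r-1)}\}$, and must achieve cost $O(nK\log n)$. Put $n_i=K^{t-1/2-i}$, so that $n\le n_0$ and $n_{t-2}=K^{3/2}$. By \eqref{eq:shrink}, for $i\le t-2$ the pieces of $\cW_{2i}$ and of all later decompositions have $O(n_i)$ vertices. By Lemmas~\ref{lem:basic} and~\ref{lem:cost}, it suffices to ensure that
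\begin{equation}\label{eq:path}
\Big|\bigcup_{u\in\Pi}J(u)\Big|=O(K)
\end{equation}
for every $v$ and every directed path $\Pi$ from the root to $v$. We do so by breaking up long runs.

\smallskip\noindent\emph{Four rounds.} In round 1, make each vertex a pivot independently with probability $\min\{1,6\ln n/\sqrt K\}$. Since $n\le K^{3/2}$, this costs $O(nK\log n)$. There are at most $2n^2$ directed paths, so we may assume that each one with at least $\sqrt K$ vertices contains a pivot. By Lemma~\ref{lem:runs}, every run then has at most $\sqrt K+1$ vertices. Hence $\sum_{u\in\Pi}|W_1(u)|=O(n\sqrt K)=O(K^2)$, which gives \eqref{eq:path}.

\smallskip\noindent\emph{Six or more rounds: marking.} Uniformly random pivots are now too expensive, so we favor vertices with many descendants. For $1\le i\le t-2$, in round $2i$ we also query each ordered pair of distinct vertices in a piece of $\cW_{2i-1}$, independently with probability $\min\{1,6\ln n/n_i\}$. A vertex $u$ is \emph{marked at stage $i$} if one of these queries with source $u$ returns $1$. In round $2i+1$, these vertices are pivots in every piece that contains them.

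The random pairs cost $O(nn_{i-1}\log n/n_i)=O(nK\log n)$. There are $O(nh)$ comparable pairs, so $O(nh\log n/n_i)$ vertices are marked in expectation. Each costs $O(n_i)$ as a pivot, which is within the budget.

Let $\mu_i(u)$ be the number of proper descendants of $u$ in $W_{2i-1}(u)$. By a union bound, we may assume that
\begin{equation}\label{eq:mark}
\text{every directed path $R$ with $\textstyle\sum_{u\in R}\mu_i(u)\ge n_i$ has a mark of stage $i$.}
\end{equation}
Call $u\in\Pi$ a \emph{top} vertex if $\mu_1(u)\ge n_1$. Call a subpath \emph{$i$-light} if its vertices all have the same piece $W_{2i+1}(u)$, and its first vertex has fewer than $n_i/\sqrt K$ proper descendants in that piece. We claim that, for $1\le i\le t-2$, the non-top vertices of $\Pi$ can be divided into $O(1)$ subpaths that are $i$-light and a set $\Pi_i$ with
\begin{equation}\label{eq:inv}
\sum_{u\in\Pi_i}|W_{2i+1}(u)|=O(n_i\sqrt K).
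\end{equation}

We use induction on $i$. For $i\ge2$, put $\Pi_{i-1}$ into $\Pi_i$. By \eqref{eq:shrink} it contributes $O(h+n_{i-1}/\sqrt K)=O(n_i\sqrt K)$. Then let $R$ be any one of the $(i-1)$-light subpaths. For $i=1$, where $\cW_1=\{V\}$, let $R=\Pi$ instead. The function $\mu_i$ decreases along $R$. We divide $R$ into three subpaths and consider their runs in $\cW_{2i+1}$. Non-top vertices with $W_{2i+1}(u)=\emptyset$ go into $\Pi_i$ at no cost.

We use the following fact. If a subpath of $R$ begins at $a$, then the pieces $W_{2i+1}(u)$ that are rooted on it have total size at most $2\mu_i(a)$. Indeed, their sets of non-root members are disjoint, and consist of proper descendants of $a$ in $W_{2i-1}(a)$.
\begin{itemize}
\item \emph{The part where $\mu_i\ge n_i$.} For $i=1$ these are the top vertices. For $i\ge2$, each vertex $u$ in this part is marked by \eqref{eq:mark}, so it is the root of $W_{2i+1}(u)$ if that is nonempty. Since $R$ is $(i-1)$-light, the part contributes at most $2n_{i-1}/\sqrt K=2n_i\sqrt K$. Put it into $\Pi_i$.
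\item \emph{The part where $n_i/\sqrt K\le\mu_i<n_i$.} By \eqref{eq:mark}, each run has at most $\sqrt K+1$ vertices. The two exceptional runs of Lemma~\ref{lem:runs} have pieces of size $O(n_i)$, and the other pieces have total size at most $2n_i$. The part contributes $O(n_i\sqrt K)$. Put it into $\Pi_i$.
\item \emph{The part where $\mu_i<n_i/\sqrt K$.} Its two exceptional runs are $i$-light. Every other run has $O(h)=O(K)$ vertices, and their pieces have total size at most $2n_i/\sqrt K$. These other runs contribute $O(n_i\sqrt K)$. Put them into $\Pi_i$.
\end{itemize}
The number of light subpaths at most doubles at each stage, so the claim follows.

Now take $i=t-2$, so that $2i+1=r-3$. By \eqref{eq:inv}, the sets $J(u)$ with $u\in\Pi_i$ have total size $O(h+n_{t-2}/\sqrt K)=O(K)$. Along a light subpath, all the sets $J(u)$ lie among the descendants of its first vertex in one piece, so their union has size $O(K)$. To prove \eqref{eq:path}, it remains to handle the top vertices. They are marked at stage 1, so each top vertex $u$ is the root of $W_3(u)$ if that is nonempty.

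\smallskip\noindent\emph{Top vertices when $r\ge8$.} In \textsc{Finish}, use the finer resolution $s_W=1+|W|/K^2$ for every piece $W$ whose root $u$ was marked at stage 1. Since $r-3\ge5$, the bound \eqref{eq:shrink} gives $|W|=O(1+|W_3(u)|/K)$. Therefore
\[|W|^2/s_W\le|W|\min\{|W|,K^2\}=O(K|W_3(u)|).\]
The pieces $W_3(u)$ are distinct, so the added cost is $O(nK\log n)$. For top vertices, \eqref{eq:shrink} now gives $|J(u)|=O(1+|W_3(u)|/K^{t-1})$. These sizes sum to $O(h+n/K^{t-1})=O(K)$.

\smallskip\noindent\emph{Top vertices when $r=6$ and $d=2$.} For $W\in\cW_3$, let $B_W$ be the set of its members that were not pivots in round 3. Every other member of $W$ is its root or a sink, so $|W|\le3(|B_W|+1)$. The set $B_W$ is independent of the sample of round 3, which has resolution $O(n_1/K)=O(\sqrt K)$. So we may assume that, if $B_W$ avoids this sample, then $|W|=O(\sqrt K)$ and $s_W=O(1)$.

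If $B_W$ contains a sampled vertex $b$, then we know $A(b)\cap B_W$. In round 4, query all pairs in this set, at cost $O(h|W|)$, and let $c$ be a highest member. In \textsc{Finish}, make $c$ an additional pivot of $W$, and an additional guard of $(W,z)$ for every exit $z$ that is not below $c$. The proofs of Lemmas~\ref{lem:correct} and~\ref{lem:cost} still apply, because an additional guard need only be a pivot that is not above $z$.

Let $u$ be a top vertex other than the last one, with $W=W_3(u)\neq\emptyset$. Its successor on $\Pi$ is marked, and so is either a sink of $W$ or outside $W$. Since $d=2$, if $B_W$ is nonempty then the other child of $u$ lies in $B_W$ and is above all of it. So either $s_W=O(1)$, or this child is the vertex $c$ just found. In the second case $J(u)$ contains at most $u$ and its children. In both cases $|J(u)|=O(1)$. The last top vertex has $|J(u)|=O(1+n_1/K)=O(\sqrt K)$. This proves \eqref{eq:path} in the final case. \qed
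\end{proof}

The bound \eqref{eq:odd} has no logarithmic factor on the term $nh$, which gives the following.

\begin{corollary}\label{cor:const}
If $h\ge n^\alpha$ for a constant $\alpha>0$, then for any odd $r>1+2/\alpha$, bounded-degree almost-trees of height at most $h$ can be learned in $r$ rounds with $O(nh)$ expected queries.
\end{corollary}

\section{Open problems}

Our bounds differ by a power of $\log n$ that grows with $r$. Closing this gap would help to describe the tradeoff when $r$ grows with $n$. Our last round also relies on there being only one extra edge, so that a single flagged vertex explains all the flags. We do not know whether the exponents change when there are two.

\end{document}
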